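# Uplifts under Real-time Uniform Pricing in Convex Single-bus Markets: An Exact Criterion and Linear Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform pricing of storage and ramp-limited resources is studied in a single-bus market with convex bids. Chen and Tong gave a sufficient condition on the realized dispatch under which lost-opportunity-cost uplifts occur with positive probability. We give an exact criterion. If demand has a positive density on an open convex set and forecasts exclude no outcome, an uplift-free real-time uniform price exists if and only if the dispatch is optimal in hindsight and the hindsight cost is additively separable over time.

For long horizons, we assume time-invariant bids, capped prices, persistently uncertain demand within the range of the non-storage resources, and no gain from simultaneous charging and discharging. One storage unit that can profit from the merit-order price spread then forces an uplift linear in the horizon, with probability exponentially close to one. This holds for every dispatch and every real-time uniform price, even with perfect forecasts over a fixed window. Without perfect look-ahead, and barring ties, bounded uplift is attainable from a suitable initial state exactly when no storage unit can profit and the merit order respects all ramp limits. For i.i.d. demand and a sufficiently large ideal storage unit, we determine the minimum expected uplift up to an additive constant.

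**Index Terms:** Energy storage, rolling-window dispatch, uniform pricing, lost opportunity cost, temporal locational marginal pricing.

## I. Introduction

We ask when a uniform price, posted in real time, can support the dispatch of electric storage resources (ESRs) and ramp-limited generators. A resource that could have earned more by scheduling itself at the realized prices has a lost opportunity cost (LOC). The operator compensates it through a resource-specific uplift outside the market.

Chen and Tong [1, Thm. 1] showed that no uniform price avoids such uplifts if the stochastic rolling-window dispatch can make two resources with different bids marginal in one interval. Both must also stay away from their state-of-charge (SOC) limits for the rest of the horizon. In contrast, the nonuniform temporal locational marginal price (TLMP) always gives zero LOC [1, Thm. 2].

The hypothesis of this impossibility theorem concerns the output of one dispatch rule, and its probability is regarded in [1] as apparently intractable. The theorem does not say which markets need uplifts, how likely or how large they are, or whether a better dispatch would remove them.

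### A. Summary of results and contributions

We prove three results for the single-bus model of [1].

First, Theorem 1 replaces the sufficient condition by a necessary and sufficient one, for demand with a positive density and imperfect forecasts (Assumption 1). It identifies an obstruction that persists even when the dispatch is optimal in hindsight.

Second, our main result, Theorem 2, gives conditions on the market data under which every dispatch and every real-time uniform price satisfy
$$\Pr(\text{total uplift over }T\text{ intervals}\ge\gamma T)\ge 1-e^{-\gamma T}$$
for some $\gamma>0$ and all large $T$. The setting is a time-invariant market with a price cap and persistent demand uncertainty (Assumptions 2 and 3). One storage unit with a positive arbitrage margin suffices, whatever the length of the look-ahead window. When the next demand is uncertain and there are no ties, our conditions are also necessary, given a suitable initial state. For real-time dispatch with a smooth balancing resource, the bound extends to uncapped prices chosen ex post.

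Third, Theorem 3 computes the minimum expected uplift up to an additive constant, under Assumption 2, i.i.d. demand and a sufficiently large ideal storage unit. A constant price attains it. In one example the uplift equals the entire expected production cost up to a constant, although the dispatch is optimal on every demand path.

### B. Related work

The closest results are the impossibility theorems of Guo, Chen and Tong [2, Thm. 3], their storage version [3], and the stochastic version [1]. They assume a particular configuration of the realized dispatch, whose frequency is assessed by simulation. We bound the probability of the uplift itself.

Looney, Zhang and Xie [4, Prop. 1] split total LOC into dispatch inefficiency and a price-support gap. We use this identity in (5). They also remark, without proof, that uniform current-interval prices cannot close the gap when ramp limits bind. Theorem 2(b) proves a precise version of the remark, and Sec. IV-B shows that it needs a restriction on look-ahead.

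Prices that reduce uplifts are designed in [5], [6]. Cho and Papavasiliou [7] define two notions of expected LOC and minimize one numerically. Werner et al. [8] price stochastic multi-stage dispatch. Our results concern ex-post LOC, as in [1], and do not preclude equilibria in expectation.

Recent work removes make-whole payments to generators by uniform pricing [9], [10]. Yu, Liu and Chen [11] characterize when per-interval bid-cost recovery payments can be removed for a given storage dispatch. These payments cover losses, whereas LOC covers forgone profit. We know of no earlier separability criterion or high-probability linear lower bound for LOC.

Two ideas in our proofs are classical. A triangular gradient map is diagonal, as is familiar from comparing Knothe–Rosenblatt and Brenier maps in optimal transport. Perturbations with conditional mean zero are dual to nonanticipativity constraints [12].

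## II. Stochastic Dispatch and Pricing Model

### A. ESR model

In interval $t$, ESR $i$ discharges $g^D_{it}\in[0,\bar g_i^D]$ and charges $g^C_{it}\in[0,\bar g_i^C]$. Each power has positive up and down ramp limits. The net output and bid-in cost are
$$x_{it}=g^D_{it}-g^C_{it},\qquad f_{it}(g_{it})=f^D_{it}(g^D_{it})-f^C_{it}(g^C_{it}).$$
Here $f^D_{it}$ is convex and $f^C_{it}$ is concave. Both are Lipschitz and vanish at zero.

A *storage unit* $i\in\mathcal S$ has positive power limits, efficiencies $\xi_i^C,\xi_i^D\in(0,1]$, and capacity $S_i\in(0,\infty)$. Its SOC obeys
$$E_{it}=E_{i(t-1)}+u_{it}\in[0,S_i],\qquad u_{it}=\xi_i^Cg^C_{it}-g^D_{it}/\xi_i^D .$$
The other ESRs, such as generators and aggregators, are *SOC-free*.

The *state* of an ESR consists of its powers and, for storage, its SOC. A *trajectory* is a sequence of states that obeys all these constraints. Initial states are given.

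### B. Demand, forecasts, and dispatch

Let $\mathbf d=(d_1,\dots,d_T)$ be the random inelastic demand. The filtration $(\mathcal F_t)$ describes the operator's information. It includes $d_1,\dots,d_t$, the forecasts issued so far, and any randomization.

A *dispatch* $\mathbf G$ is a random collection of trajectories from the initial states such that $\sum_i x_{it}=d_t$ almost surely for all $t$. Its total bid-in cost is $F(\mathbf G)$. It is *real-time* if it is adapted to $(\mathcal F_t)$. Unless stated otherwise, we also allow dispatches computed in hindsight.

The stochastic rolling-window dispatch of [1] is real-time. It minimizes the current cost plus the expected cost over finitely many scenarios for the next $W-1$ demands, and implements the current decision.

### C. Uniform prices and TLMP

A *uniform price* $\boldsymbol\pi=(\pi_t)$ pays $\pi_tx_{it}$ to every ESR. It is *real-time* if $\pi_t$ is $\mathcal F_t$-measurable. The rolling-window locational marginal price (LMP) is an example. TLMP adds ramping and SOC shadow prices to LMP, giving individual prices $(\pi^D_{it},\pi^C_{it})$.

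### D. Merit order and storage margins

Suppose that the bids do not depend on $t$. Let $c(x)$ be the least cost at which the SOC-free resources supply $x$ in one interval, ignoring ramp limits. A minimizer is a *merit-order dispatch*.

Loading the bids in order of marginal cost, with fixed tie-breaking, makes every $g_i^D$ and $-g_i^C$ nondecreasing in $x$. These quantities sum to $x$, so each is 1-Lipschitz. We use this selection throughout.

Fix a demand range $I=[\underline d,\bar d]$ with $\underline d<\bar d$. The *merit-order price* $p(x)$ is the right derivative of $c$ for $x\in[\underline d,\bar d)$ and the left derivative at $\bar d$.

Let $\alpha_i$ and $\beta_i$ be the right derivatives of $f_i^D$ and $f_i^C$ at zero. At price $\pi$, the marginal gain from selling a unit of SOC and the marginal cost of acquiring one are
$$\sigma_i(\pi)=\xi_i^D(\pi-\alpha_i),\qquad \kappa_i(\pi)=(\pi-\beta_i)/\xi_i^C .$$
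The *arbitrage margin* of storage unit $i$ is
$$m_i=\sigma_i(p(\bar d))-\kappa_i(p(\underline d)).\tag{1}$$
By convexity, its profit in one interval satisfies
$$\pi x_i-f_i(g_i)\le\sigma_i(\pi)\,g_i^D/\xi_i^D-\kappa_i(\pi)\,\xi_i^Cg_i^C.\tag{2}$$

## III. Incentive Compatibility

### A. LOC and total uplift

Let $Q_i(\boldsymbol\pi)$ be the largest profit of ESR $i$ over all trajectories from its initial state. Then
$$\mathrm{LOC}_i=Q_i(\boldsymbol\pi)-\sum_t\big(\pi_tx_{it}-f_{it}(g_{it})\big)\ge0,\tag{3}$$
and the total uplift is
$$U(\boldsymbol\pi)=\sum_i\mathrm{LOC}_i=F(\mathbf G)-\boldsymbol\pi\cdot\mathbf d+\sum_iQ_i(\boldsymbol\pi).\tag{4}$$

**Definition 1** (after [1]). A uniform price is *compatible with dispatch-following incentives* if $U(\boldsymbol\pi)=0$ almost surely.

Let $V(\mathbf d)$ be the least cost of serving a known demand vector, with $V=\infty$ when this is infeasible. The function $V$ is convex, and its conjugate is $V^*=\sum_iQ_i$. Hence, as in [4],
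$$U(\boldsymbol\pi)=\big[F(\mathbf G)-V(\mathbf d)\big]+\big[V(\mathbf d)+V^*(\boldsymbol\pi)-\boldsymbol\pi\cdot\mathbf d\big].\tag{5}$$
Both brackets are nonnegative. The second vanishes exactly when $\boldsymbol\pi\in\partial V(\mathbf d)$.

### B. An exact criterion for uniform pricing

In this subsection the bids may vary over time and prices are uncapped.

**Assumption 1** (Imperfect forecasts). The field $\mathcal F_t$ is generated by $d_1,\dots,d_t$ and forecast vectors $s_1,\dots,s_t$. The law of $(\mathbf d,\mathbf s)$ has the same null sets as the product of Lebesgue measure on an open convex set $\mathcal D\subseteq\mathbb R^T$ and the law of $\mathbf s$.

This holds when $\mathbf d$ has a density that is positive exactly on $\mathcal D$ and the forecasts of future demands have nondegenerate Gaussian errors.

**Theorem 1** (Exact criterion). *Under Assumption 1, a dispatch admits a real-time uniform price compatible with dispatch-following incentives if and only if*

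1. *$F(\mathbf G)=V(\mathbf d)$ almost surely, and*
2. *$V(\mathbf d)=\sum_tv_t(d_t)$ on $\mathcal D$ for some functions $v_t$.*

*Any such price satisfies $\pi_t=v_t'(d_t)$ almost surely.*

*Proof:* Appendix A.

The configurations in [1]–[3] violate condition 1: if two resources with different marginal bids can both move, a small transfer between them lowers the cost. By (5), condition 1 is necessary without any distributional assumption. Condition 2 does not involve the dispatch, so no improvement of the dispatch can repair its failure.

### C. Size and probability of uplifts

We now turn to conditions that can be read from the market data.

**Assumption 2** (Time-invariant market).

- Bids do not depend on $t$.
- The range $I$ lies within the combined power range of the SOC-free resources.
- $\sigma_i\le\kappa_i$ on $[p(\underline d),p(\bar d)]$ for every $i\in\mathcal S$.
- Uniform prices obey a cap $|\pi_t|\le\Lambda$, where $\Lambda$ is any constant exceeding the Lipschitz constants of all bid curves.

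The third item excludes gains from simultaneous charging and discharging. When $p(\underline d)\ge0$, it follows from the condition $\alpha_i>\beta_i/(\xi_i^C\xi_i^D)$ imposed in [1].

Fix $\rho>0$. A demand sequence is *admissible* if it stays in $I$ and consecutive entries differ by at most $\rho$.

**Assumption 3** (Persistent uncertainty). The sequence $d_0,d_1,\dots$ is almost surely admissible, with $d_0$ given. For some integer $\ell\ge0$, the demands up to $d_{t+\ell}$ are $\mathcal F_t$-measurable. For each $\eta>0$ there is $q(\eta)>0$ such that, for all $t\ge1$ and $x\in I$,
$$\Pr\big(|d_{t+\ell+1}-x|\le\eta\mid\mathcal F_t\big)\ge q(\eta)\quad\text{a.s. on }\{|x-d_{t+\ell}|\le\rho\}.\tag{6}$$

Thus $\ell$ future demands are known exactly. Neither stationarity nor independence is required. One example is independent demand with densities uniformly bounded below on $I$, where $\rho=\bar d-\underline d$. There, taking $\ell=W-1$ covers all forecasts formed from the true demands in the window and independent noise.

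The market has *no ties* if the merit-order dispatch is unique on $I$ and every $m_i\ne0$. Uniqueness holds, for example, with strictly convex costs or with linear bids of distinct slopes. The merit order is *ramp-feasible* if it respects all ramp limits along every admissible sequence.

**Theorem 2** (Linear or bounded uplift). *Let Assumptions 2 and 3 hold. Suppose that either*

*(a) some storage unit has $m_i>0$; or*

*(b) $\ell=0$, there are no ties, and the merit order is not ramp-feasible.*

*Then there are $\gamma>0$ and $T_0$ such that, for every $T\ge T_0$, every dispatch and every real-time uniform price,*
$$\Pr\big(U(\boldsymbol\pi)\ge\gamma T\big)\ge1-e^{-\gamma T}.\tag{7}$$
*The constants depend only on the ESR data and on $\Lambda,I,\rho,\ell,q$.*

*Conversely, suppose that there are no ties, every $m_i<0$, and the merit order is ramp-feasible. Start from the merit-order dispatch of $d_0$ with idle storage. Then merit-order dispatch with idle storage and $\pi_t=p(d_t)$ has uplift bounded independently of $T$. For suitable initial SOCs its uplift is zero, and it coincides with the rolling-window dispatch for any admissible scenarios.*

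*Proof:* Appendices B and C.

For $\ell=0$ and no ties, the two cases are exhaustive. Uplift-free uniform pricing over long horizons is then possible only in markets where storage can stay idle and ramp limits can be ignored at no long-run cost.

The order $T$ in (7) is optimal, because profits per interval are bounded. Applying (7) to a hindsight-optimal dispatch shows that the second bracket of (5) alone grows linearly.

### D. Consequences for TLMP and ex-post prices

The discriminatory part of TLMP cannot become negligible.

**Corollary 1.** *Under the hypotheses of (7), suppose that individual prices $(\pi^D_{it},\pi^C_{it})$, such as TLMP, give every ESR zero LOC. For every real-time uniform price $\boldsymbol\pi$ within the cap, with probability at least $1-e^{-\gamma T}$,*
$$\sum_{i,t}\Big(\bar g_i^D|\pi^D_{it}-\pi_t|+\bar g_i^C|\pi^C_{it}-\pi_t|\Big)\ge\gamma T.$$

Call ESR 1 a *balancing resource* if it is SOC-free, its ramp limits are at least its power limits, and both power limits are at least
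$$1+\max_{x\in I}|x|+\sum_{i\ne1}\max(\bar g_i^D,\bar g_i^C).$$
Let $\varphi(x)$ be its least cost for net output $x$.

**Corollary 2.** *Under the hypotheses of (7), suppose that there is a balancing resource. Then (7) also holds for uncapped real-time prices. If, moreover, $\varphi$ is differentiable and the dispatch is real-time, then for a possibly smaller $\gamma>0$,*
$$\Pr\Big(\inf_{\boldsymbol\pi\in\mathbb R^T}U(\boldsymbol\pi)\ge\gamma T\Big)\ge1-e^{-\gamma T}.$$

*Proofs:* Appendix D.

### E. The minimum expected uplift

The constant $\gamma$ comes from rare demand patterns and can be very small. The next result gives the actual size of the uplift in a special case.

**Theorem 3** (A constant price is optimal up to a constant). *Let Assumption 2 hold. Let $d_1,d_2,\dots$ be i.i.d. in $I$ with mean $\mu$, and let $d_{t+W}$ be independent of $\mathcal F_t$. Suppose that one storage unit has unit efficiencies, zero bids, capacity at least $W(\bar d-\underline d)$, and power and ramp limits at least $\bar d-\underline d$. Then, for every dispatch,*
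$$\inf_{\boldsymbol\pi\ \text{real-time}}\mathbb E\,U(\boldsymbol\pi)=\mathbb E\,F(\mathbf G)-T\,c(\mu)+O(1),\tag{8}$$
*with an error bounded uniformly in $T$ and in the dispatch. The constant price $p(\mu)$ attains the right-hand side.*

*Proof:* Appendix E.

The uplift therefore accounts for the whole cost in excess of that of serving a constant demand $\mu$.

## IV. Case Studies

### A. An optimal dispatch whose uplift equals its cost

Let demand be i.i.d. uniform on $[-1,1]$, with perfect forecasts within a window of length $W$ and no information beyond it. A balancing resource produces at unit marginal cost and curtails for free, so $c(x)=x^+$. The only storage unit is as in Theorem 3, with capacity $S\ge2W$.

The greedy dispatch uses storage first, and produces or curtails only when forced. Let $Y_t$, $Z_t$ and $D_t$ be cumulative production, curtailment and demand. Since $E_t=E_0+Y_t-Z_t-D_t\in[0,S]$, every dispatch satisfies
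$$Y_t\ge\max\{Y_{t-1},\,Z_{t-1}+D_t-E_0\},\qquad Z_t\ge\max\{Z_{t-1},\,Y_{t-1}-D_t+E_0-S\}.$$
The greedy dispatch attains both bounds, so by induction it minimizes $Y_T$ on every path. For the same reason, it solves every rolling-window problem.

A subgradient of $V$, chosen ex post, thus gives zero uplift, and the argument of [1] detects no obstruction. Yet $c(\mu)=0$, so Theorem 3 gives
$$\mathbb E\,U(\boldsymbol\pi)\ge\mathbb E\,F(\mathbf G)-O(1)$$
for every real-time uniform price within the cap. The price $\boldsymbol\pi=0$ has $U=F(\mathbf G)$. This cost is linear in $T$: for any integer $k>S$,
$$\mathbb E\,F(\mathbf G)\ge\lfloor T/k\rfloor\,\mathbb E(d_1+\dots+d_k-S)^+ .$$
The example also shows that differentiability cannot be dropped from the last part of Corollary 2.

### B. Look-ahead can remove ramping uplifts

Let demand be i.i.d. uniform on $[1,3]$, with no storage. Generator 1 has marginal cost 1, ramp limits 1 and initial output 2. Generator 2 has marginal cost 2 and no effective ramp limit. Both have ample capacity.

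The pointwise largest feasible output of generator 1 is
$$\min\{d_{t-1}+1,\ d_t,\ d_{t+1}+1\},$$
where terms outside the horizon are omitted. This output is optimal, and $V$ is the sum over $t$ of $2d_t$ minus this minimum. Hence $\partial V/\partial d_t$ exists almost surely and depends only on $d_{t-2},\dots,d_{t+2}$.

With $\ell=2$, both the optimal dispatch and the price $\nabla V$ are real-time, and the uplift is zero. Case (b) of Theorem 2 therefore cannot be extended to arbitrary look-ahead, unlike case (a).

## V. Conclusions

A uniform price that leaves no LOC must be a marginal hindsight cost, and that quantity generally depends on future demand. Under Assumptions 2 and 3, profitable storage makes the resulting uplift linear in the horizon with overwhelming probability. Neither better dispatch nor a longer fixed window removes it.

We have not treated networks, nor fully classified markets with ties or with ramping obstructions under perfect look-ahead. The best uplift rate outside the setting of Theorem 3 remains open.

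## VI. Appendix

### A. Proof of Theorem 1

A dispatch exists, so $V$ is finite almost everywhere on $\mathcal D$. By convexity it is finite and locally Lipschitz on $\mathcal D$, and differentiable almost everywhere.

Suppose that $U(\boldsymbol\pi)=0$ almost surely. By (5), condition 1 holds and $\boldsymbol\pi=\nabla V(\mathbf d)$ almost surely. Write $\pi_t$ as a measurable function of $(d_1,\dots,d_t,s_1,\dots,s_t)$. By Assumption 1 and Fubini's theorem, we can fix $\mathbf s$ so that
$$\partial_tV(\mathbf d)=\pi_t(d_1,\dots,d_t,s_1,\dots,s_t)$$
for all $t$ and almost every $\mathbf d\in\mathcal D$.

Thus $\partial_{t'}\partial_tV=0$ in the sense of distributions for $t'>t$. Distributional derivatives commute, so all mixed second derivatives vanish. Mollifying and passing to the limit shows that $V$ is additively separable on every box compactly contained in $\mathcal D$.

The right partial derivative $\partial_t^+V$ is therefore locally constant on each slice $\mathcal D\cap\{d_t=x\}$. The slice is connected, so this derivative is a function of $x$ alone. Let $v_t$ be a primitive of that function. Then $V-\sum_tv_t(d_t)$ is locally constant, hence constant. This proves condition 2 and the formula for the price.

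Conversely, suppose that both conditions hold. Each $v_t$ is convex. Let $\pi_t$ be its right derivative at $d_t$, which is a real-time price. The subgradient inequality for $V$ at $\mathbf d$ holds on the open set $\mathcal D$, and hence everywhere by convexity. Both brackets in (5) vanish. ∎

### B. Three lemmas

Below, $C$ denotes constants independent of the horizon, the number of cycles, the dispatch and the prices.

**Lemma 1** (Joining trajectories). *There is an integer $\tau$ with the following property. If $\zeta$ and $\zeta'$ are trajectories of one ESR over times $s,\dots,s+\tau$, some trajectory leads from the state $\zeta_s$ to the state $\zeta'_{s+\tau}$ over these times.*

*Proof.* For an SOC-free resource, interpolate the powers linearly. For storage we use three stages, each of bounded length.

*Stopping.* Suppose that $u_s>0$; the case $u_s<0$ is symmetric. Decrease charging and increase discharging as fast as the ramp and power limits allow. Within a bounded number of steps the SOC increment would become nonpositive. Shorten that step so that the increment is exactly zero.

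Before that step, the new increments satisfy $0<\tilde u_t\le u_t$, since $\zeta$ obeys the same limits. Thus $E_s\le\tilde E_t\le E_t$, and the SOC limits hold. Once the increment is zero, scale both powers to zero in a bounded number of equal steps. This leaves the SOC unchanged.

*Starting.* Apply the same construction backward from $\zeta'_{s+\tau}$, with up and down ramp limits interchanged. If $u'_{s+\tau}>0$, then $0<\tilde u_t\le u'_t$ until the shortened step, so $E'_{t-1}\le\tilde E_{t-1}\le E'_{s+\tau}$. The other sign is symmetric. Hence $\zeta'_{s+\tau}$ is reached from an idle state.

*Connecting.* Join the two idle states by charging or discharging at a constant power below all power and ramp limits. Idle for the remaining time. ∎

**A gap function for blocks.** For a finite sequence $\mathbf w$ and a capped price of the same length, let $Q_i^\circ(\boldsymbol\pi)$ be the largest profit with a free initial state. Also with free initial states, and without requiring balance, define
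$$V^\circ(\mathbf w)=\min_{\mathbf G}\Big\{F(\mathbf G)+\Lambda\sum_t\Big|w_t-\sum_ix_{it}\Big|\Big\},$$
$$\Gamma(\mathbf w,\boldsymbol\pi)=V^\circ(\mathbf w)-\boldsymbol\pi\cdot\mathbf w+\sum_iQ_i^\circ(\boldsymbol\pi),\qquad X(\mathbf w)=V^\circ(\mathbf w)-\sum_tc(w_t).$$
The function $V^\circ$ is $\Lambda$-Lipschitz in the 1-norm. For entries in $I$, the function $\Gamma$ is $R$-Lipschitz in each argument, where
$$R=2\Lambda+\max_{x\in I}|x|+\sum_i\max(\bar g^D_i,\bar g_i^C).$$
The cap implies $\Gamma\ge0$. Applying this at a second sequence $\mathbf w'$ gives
$$\Gamma(\mathbf w,\boldsymbol\pi)\ge V^\circ(\mathbf w)-V^\circ(\mathbf w')+\boldsymbol\pi\cdot(\mathbf w'-\mathbf w).\tag{9}$$

**Tests.** Let $A_0,A_1$ be sequences of equal length. Let $B_0,B_1$ be sequences of equal length that share their first $\ell$ entries. Put $A_a=(1-a)A_0+aA_1$. A *cycle* is a concatenation $A_aB_y$ with $a\in[0,1]$ and $y\in\{0,1\}$. For independent fair bits $y_1,\dots,y_n$, set
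$$\mathbf w^{=}=A_{y_1}B_{y_1}\cdots A_{y_n}B_{y_n},\qquad \mathbf w^{\ne}=A_{1-y_1}B_{y_1}\cdots A_{1-y_n}B_{y_n}.$$
The four sequences form a *test* if both of the following hold.

- All concatenations of cycles have the same first entry, stay in $I$, and have steps at most some $\rho'<\rho$.
- For some $\Delta>0$ and all $n$,
$$\mathbb E X(\mathbf w^{=})-\mathbb E X(\mathbf w^{\ne})\ge n\Delta-C.\tag{10}$$

The expectation of $\sum_tc(w_t)$ is the same for both sequences. So (10) also holds with $V^\circ$ in place of $X$.

**Lemma 2** (A test forces a large gap). *Suppose that a test exists. For every $H$ and all sufficiently large $n$, there is a finite set $\mathcal P$ of $n$-cycle sequences with the following property. If a capped pricing rule on $\mathcal P$ makes $\pi_t$ depend only on the entries up to $w_{t+\ell}$, then $\Gamma(\mathbf w,\boldsymbol\pi(\mathbf w))\ge H$ for some $\mathbf w\in\mathcal P$.*

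*Proof.* We move approximately from the law of $\mathbf w^=$ to that of $\mathbf w^{\ne}$ by perturbations that have zero expected value at any such price.

Let $b=\Lambda\|A_1-A_0\|_1$. Choose an integer $M\ge\max\{2,6b/\Delta\}$ and put $J=M^2$. Let $\mathcal P$ consist of the $n$-cycle sequences whose parameters $a$ are multiples of $1/M$.

For $j=0,\dots,J$, urn $j$ contains the following balls, labeled $(a,y,h)$:

- one ball $(k/M,\,0,\,1/M)$ and one ball $(k/M,\,1,\,-1/M)$ for each $k=1,\dots,M-1$;
- $J-j$ copies of each of $(1/M,0,0)$ and $(1-1/M,1,0)$;
- $j$ copies of each of $(1,0,0)$ and $(0,1,0)$.

For a uniform draw from any urn, $y$ is fair and $\mathbb E[h\mid a]=0$.

Replace $a$ by $a+h$ on every ball. Among the balls with $y=0$, the net effect is to move one ball from $1/M$ to $1$. Among those with $y=1$, it is to move one from $1-1/M$ to $0$. Hence, for $j<J$, the law of $(a+h,y)$ in urn $j$ is that of $(a,y)$ in urn $j+1$.

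Draw $n$ balls independently, with replacement, from urn $j$. Form $\mathbf w$ from the cycles $A_{a_k}B_{y_k}$ and $\mathbf w'$ from the cycles $A_{a_k+h_k}B_{y_k}$. Put $\nu_j=\mathbb E_jV^\circ(\mathbf w)$.

On the $A$-part of cycle $k$, the difference $\mathbf w'-\mathbf w$ equals $h_k(A_1-A_0)$. On the $B$-parts it is zero. The prices $\boldsymbol\pi(\mathbf w)$ on that $A$-part depend only on $a_k$ and earlier draws, because $B_0$ and $B_1$ share their first $\ell$ entries. Thus $\mathbb E_j[\boldsymbol\pi(\mathbf w)\cdot(\mathbf w'-\mathbf w)]=0$, and (9) gives
$$\mathbb E_j\,\Gamma(\mathbf w,\boldsymbol\pi(\mathbf w))\ge\nu_j-\nu_{j+1}\qquad(j<J).$$

The balls with $h\ne0$ form a fraction $(M-1)/(M-1+J)\le1/M$ of each urn. Therefore $\mathbb E_0|a-y|\le2/M$ and $\mathbb E_J|a-(1-y)|\le1/M$. By (10) and the Lipschitz bound on $V^\circ$,
$$\nu_0-\nu_J\ge n\Delta-C-3nb/M\ge n\Delta/2-C.$$
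For some $j$, the expected gap is thus at least $(n\Delta/2-C)/J$. This exceeds $H$ for large $n$. ∎

**Lemma 3** (Amplification). *Under Assumptions 2 and 3, the existence of a test implies (7).*

*Proof.* *Step 1: gaps on disjoint blocks add up.* Consider a block $\mathcal B$ of at least $2\tau$ intervals. By Lemma 1, an ESR can leave its dispatched trajectory at the start of $\mathcal B$, join a maximizer of $Q_i^\circ(\boldsymbol\pi_{\mathcal B})$, and return to its dispatched state at the end. Profits per interval are bounded. So the transitions of all ESRs cost at most a constant $C_1$, independent of the block length.

The dispatch is balanced, and its cost on $\mathcal B$ is at least $V^\circ(\mathbf d_{\mathcal B})$. The total gain from these deviations is therefore at least
$$\Gamma(\mathbf d_{\mathcal B},\boldsymbol\pi_{\mathcal B})-C_1.\tag{11}$$
Deviations on disjoint blocks can be combined. Hence $U$ is at least the sum of (11) over any family of disjoint blocks, which may be selected ex post.

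*Step 2: a finite game.* Take $\mathcal P$ from Lemma 2 with $H=C_1+2$ and sequences of length $n_w\ge2\tau$. Choose
$$0<\eta\le\min\{\rho-\rho',\ \rho/2,\ 1/(2Rn_w)\},$$
and fix a finite $\eta$-net of $[-\Lambda,\Lambda]$.

In the game, nature reveals a member of $\mathcal P$ one entry at a time. The operator chooses $\pi_t$ from the net after $w_{t+\ell}$ and before $w_{t+\ell+1}$ is revealed. The last $\ell$ prices are chosen with the whole sequence known. Nature wins if $\Gamma\ge H$.

By Lemma 2, the operator has no winning strategy. The game is finite and has perfect information, so backward induction gives nature a winning strategy.

*Step 3: demand imitates this strategy.* Fix a finite grid in $I$, with gaps at most $\rho/2$, that contains the endpoints and the common first entry of $\mathcal P$. Let $n_1$ be its size. Starting at interval $\ell+2$, divide the horizon into rounds of length $n_2=n_1+n_w$.

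Assign a target demand to each interval of a round. The first $n_1$ targets start at the grid point nearest the preceding demand, move through adjacent grid points to the common first entry, and stay there. The last $n_w$ targets are nature's winning moves against the actual prices, rounded to the net. A round *succeeds* if every demand is within $\eta$ of its target.

The target for interval $t$ takes finitely many values and is $\mathcal F_{t-\ell-1}$-measurable. Whether the earlier targets were met is also $\mathcal F_{t-\ell-1}$-measurable. If those of the current round were met, the target is within $\rho$ of $d_{t-1}$. Applying (6) repeatedly, each round succeeds with conditional probability at least $\theta=q(\eta)^{n_2}$, given the outcomes of the earlier rounds.

*Step 4: counting.* On the last $n_w$ intervals of a successful round, the actual gap is at least $H-2R\eta n_w\ge C_1+1$. By Step 1, $U$ is at least the number of successful rounds.

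For large $T$ there are $k\ge T/(2n_2)$ complete rounds. The number of successes stochastically dominates a binomial variable with parameters $(k,\theta)$. By Chernoff's bound, it is below $\theta k/2$ with probability at most $e^{-\theta k/8}$. This proves (7) with $\gamma=\theta/(16n_2)$. ∎

### C. Proof of Theorem 2

By Lemma 3, it suffices to construct a test in each of cases (a) and (b).

Let $r$ be the smallest ramp limit, and put $n_r=\lceil2(\bar d-\underline d)/\min(r,\rho)\rceil$. Write $[z]^L$ for $L$ copies of $z$. Write $[z\to z']$ for the sequence $z+k(z'-z)/n_r$, $k=1,\dots,n_r$. For $z,z'\in I$, its steps are at most $\min(r,\rho)/2$.

At price $\pi$, the joint profit of the SOC-free resources in one interval is at most the conjugate $c^*(\pi)$. Moreover, $c^*(p(x))=p(x)x-c(x)$.

**Case (a).** The test uses the fact that storage earns less from a short demand valley than from a long one.

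*Choice of the valley level.* Define
$$\Phi(z)=\sum_{i\in\mathcal S}S_i\big(\sigma_i(p(\bar d))-\kappa_i(p(z))\big)^+ .$$
We have $\Phi(\underline d)>0$ by (a) and $\Phi(\bar d)=0$ by Assumption 2. Let $n_0=2n_r+\ell$. Partition $I$ with mesh $\varepsilon$ so small that $n_0\varepsilon(p(\bar d)-p(\underline d))<\Phi(\underline d)$. Summing over the partition shows that some consecutive points $z<z'$ satisfy
$$\delta:=\Phi(z)-\Phi(z')-n_0(z'-z)\big(p(z')-p(z)\big)>0.\tag{12}$$

For a large integer $L$, take
$$A_0=[\bar d]^{2L}[\bar d\to z],\qquad A_1=[\bar d]^{L}[\bar d\to z][z]^{L},$$
$$B_0=[z]^{\ell}[z\to\bar d][\bar d]^{L},\qquad B_1=[z]^{\ell+L}[z\to\bar d].$$
The first requirement of a test holds with $\rho'=\rho/2$. The cycle $A_0B_0$ has at most $n_0$ entries below $\bar d$. The cycles $A_0B_1$, $A_1B_0$ and $A_1B_1$ each contain $[z]^L$.

*Upper bound for $\mathbf w^{\ne}$.* Let each storage unit with a positive term in $\Phi(z)$ start full. In each cycle, it discharges $\xi_i^DS_i/L$ in each of the first $L$ intervals. It then charges $S_i/(\xi_i^CL)$ in each of $L$ intervals at level $z$. The other storage units idle, and the SOC-free resources serve the residual demand in merit order.

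For large $L$, the storage powers are below all limits, and the residual demand stays in $I$ with steps at most $r$. The schedule is therefore feasible. As $L\to\infty$, its cost per cycle minus $\sum_tc(w_t)$ tends to
$$\sum_iS_i\Big(\xi_i^D\big(\alpha_i-p(\bar d)\big)+\big(p(z)-\beta_i\big)/\xi_i^C\Big)=-\Phi(z),$$
where the sum is over the active units. Fix $L$ so large that
$$X(\mathbf w^{\ne})\le-n\Phi(z)+n\delta/4.\tag{13}$$

*Lower bound for $\mathbf w^{=}$.* We apply $\Gamma\ge0$ with an auxiliary price. Set $\pi_t=p(w_t)$ in the cycles $A_1B_1$, and $\pi_t=p(\max\{w_t,z'\})$ in the cycles $A_0B_0$.

Then $\pi_tw_t-c^*(\pi_t)=c(w_t)$, except in at most $n_0$ intervals of each cycle $A_0B_0$. In those intervals $z\le w_t<z'$, and convexity gives
$$\pi_tw_t-c^*(\pi_t)=c(z')-p(z')(z'-w_t)\ge c(w_t)-(z'-z)\big(p(z')-p(z)\big).\tag{14}$$

For storage unit $i$, put $\psi_t=\min\{\kappa_i(\pi_t),\sigma_i(p(\bar d))\}$. Then $\sigma_i(\pi_t)\le\psi_t\le\kappa_i(\pi_t)$. By (2) and summation by parts, the profit of any trajectory is at most
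$$-\sum_t\psi_t\big(E_{it}-E_{i(t-1)}\big)\le S_i\sum_t(\psi_{t+1}-\psi_t)^++C.$$
In each cycle the price falls monotonically from $p(\bar d)$ to $p(z)$ or $p(z')$, and returns monotonically. Summed over the storage units, the variation term is thus $\Phi(z)$ for each cycle $A_1B_1$ and $\Phi(z')$ for each cycle $A_0B_0$.

Combining this with (12) and (14) gives
$$X(\mathbf w^{=})\ge-n\Phi(z)+\delta\,\#\{k:y_k=0\}-C.$$
Together with (13), this proves (10) with $\Delta=\delta/4$.

**Case (b).** We may assume that (a) fails, so every $m_i<0$. Choose constants $\psi_i$ with
$$\sigma_i(p(\bar d))<\psi_i<\kappa_i(p(\underline d)).\tag{15}$$
For powers $\mathbf g$ in one interval and $x\in I$, define the excess cost
$$e(\mathbf g,x)=\sum_if_i(g_i)+\Lambda\Big|x-\sum_ix_i\Big|-\sum_{i\in\mathcal S}\psi_iu_i-c(x).$$
With $\pi=p(x)$, it equals
$$\Big[c^*(\pi)+\sum_{i\notin\mathcal S}(f_i-\pi x_i)\Big]+\sum_{i\in\mathcal S}\big[f_i-\pi x_i-\psi_iu_i\big]+\Big[\Lambda\Big|x-\sum_ix_i\Big|-\pi\Big(x-\sum_ix_i\Big)\Big].$$
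All brackets are nonnegative. By (2) and (15), a storage bracket vanishes only if that unit is idle. Since $|\pi|<\Lambda$, the last bracket vanishes only under balance. Hence $e(\mathbf g,x)=0$ exactly when storage is idle and the other resources follow the unique merit-order dispatch of $x$.

The merit order violates a ramp limit on some step from $z$ to $z'$ with $|z-z'|\le\rho$. By continuity we may take $|z-z'|<\rho$. Compactness then gives $\delta>0$ such that
$$e(\mathbf g,z)+e(\mathbf g',z')\ge\delta$$
whenever $\mathbf g'$ can follow $\mathbf g$ within the ramp limits. Take
$$A_0=B_1=[z]^{n_r+1},\qquad A_1=[z]^1[z\to z'],\qquad B_0=[z']^1[z'\to z].$$
Every concatenation of cycles starts at $z$ and has steps at most $|z-z'|<\rho$.

The sequence $\mathbf w^{\ne}$ has steps at most $r/2$. The merit order can follow it with idle storage, so $X(\mathbf w^{\ne})\le0$.

In $\mathbf w^=$, each cycle $A_0B_0$ contains the jump from $z$ to $z'$. Since $|\sum_tu_{it}|\le S_i$, summing the excess costs gives
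$$X(\mathbf w^=)\ge\delta\,\#\{k:y_k=0\}-\sum_{i\in\mathcal S}|\psi_i|S_i.$$
This proves (10) with $\Delta=\delta/2$.

**The converse.** Merit-order dispatch with idle storage is feasible. At the price $p(d_t)$, each SOC-free resource maximizes its profit in every interval, so its LOC is zero.

Choose $\psi_i$ as in (15). By (2), any trajectory of storage unit $i$ earns at most $\psi_i(E_{i0}-E_{iT})$. Hence $U\le\sum_i|\psi_i|S_i$. If each unit starts empty when $\psi_i\ge0$ and full when $\psi_i<0$, then $U=0$.

With these initial SOCs, consider a rolling-window problem with admissible scenarios. The cost in each scenario is
$$\sum_tc(\hat d_t)+\sum_te(\mathbf g_t,\hat d_t)+\sum_{i\in\mathcal S}\psi_i\big(E_{i,\rm end}-E_{i,\rm start}\big).$$
The last two sums are nonnegative, and merit-order dispatch with idle storage makes both zero. Every optimal solution therefore has $e=0$ in the current interval. Induction over the windows completes the proof. ∎

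### D. Proofs of Corollaries 1 and 2

*Corollary 1.* An ESR's LOC is the maximum, over trajectories, of its gain relative to the dispatch. Each gain is affine in the discharging and charging prices, with coefficients bounded in absolute value by $\bar g_i^D$ and $\bar g_i^C$. Since LOC is zero at the individual prices, $U(\boldsymbol\pi)$ is at most the stated sum. Now apply (7). ∎

*Corollary 2.* If $\pi_t>\Lambda$, every best response of the balancing resource has maximal net output in interval $t$. The total net output of any best responses then exceeds $d_t$. By (4), $U$ is nondecreasing in $\pi_t$ on $[\Lambda,\infty)$. Similarly, it is nonincreasing on $(-\infty,-\Lambda]$. Truncating prices at the cap therefore does not increase $U$, which proves the first claim.

For the second claim, set $\tilde\pi_t=\varphi'(x_{1t})$. This is a capped real-time price, so $U(\tilde{\boldsymbol\pi})\ge\gamma T$ with probability at least $1-e^{-\gamma T}$. Work on that event, and let $\boldsymbol\pi$ be any price vector. By truncation we may assume that it is capped. The balancing resource has
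$$\mathrm{LOC}_1\ge\sum_t\big[\varphi(x_{1t})+\varphi^*(\pi_t)-\pi_tx_{1t}\big],$$
and every term is nonnegative.

By balance, $x_{1t}$ lies in a fixed compact subset of the interior of the domain of $\varphi$. Let $\varepsilon=\gamma/(2R)$. Compactness gives $\omega>0$ such that a term is at least $\omega$ whenever $|\pi_t-\tilde\pi_t|\ge\varepsilon$. Thus
$$\|\boldsymbol\pi-\tilde{\boldsymbol\pi}\|_1\le\varepsilon T+2\Lambda U(\boldsymbol\pi)/\omega .$$
Since $U$ is $R$-Lipschitz in the 1-norm,
$$\gamma T\le U(\tilde{\boldsymbol\pi})\le(1+2R\Lambda/\omega)\,U(\boldsymbol\pi)+\gamma T/2 .$$
This is a linear lower bound, valid for all $\boldsymbol\pi$ simultaneously. ∎

### E. Proof of Theorem 3

At the constant price $p(\mu)$, the SOC-free resources together earn at most $T(p(\mu)\mu-c(\mu))$. By (2) and Assumption 2, storage unit $i$ earns at most $|\sigma_i(p(\mu))|S_i$. Taking expectations in (4) gives the upper bound in (8).

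For the lower bound, we may assume $T\ge\tau$, since otherwise all terms are bounded. Because $Q_i$ is an ex-post maximum, self-schedules may depend on future demands.

Let the SOC-free resources hold the merit-order dispatch of $\mu$. Let the ideal storage unit follow
$$E_t=\sum_{k=1}^{W}(d_{t+k}-\underline d)\in\big[0,W(\bar d-\underline d)\big].$$
Its net output is $d_t-d_{t+W}$. Taking the positive and negative parts as its two powers respects its power and ramp limits. Let all other storage units idle.

By Lemma 1, applied with the dispatch as the first trajectory, each ESR can join this schedule within $\tau$ intervals at a bounded loss. Hence
$$\sum_iQ_i(\boldsymbol\pi)\ge\sum_t\pi_t(\mu+d_t-d_{t+W})-Tc(\mu)-C.$$
By (4),
$$U(\boldsymbol\pi)\ge F(\mathbf G)-Tc(\mu)+\sum_t\pi_t(\mu-d_{t+W})-C.$$
The last sum has mean zero, because $\pi_t$ is bounded and $\mathcal F_t$-measurable while $d_{t+W}$ is independent of $\mathcal F_t$. ∎
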